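# A sharp limit on how much majority data reweighting can use, at every width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sagawa, Raghunathan, Koh and Liang (2020) found that overparameterized models reach low worst-group error only after most of the majority data is discarded. They asked for methods that can use both large models and all the data. We prove that the conflict is unavoidable for every algorithm that reweights examples or adjusts their losses monotonically, and we locate where it begins.

Our main result is for their ReLU random features setting, with $d$-dimensional features and $n_{\mathsf{min}}$ minority points. Let $q$ be the least even integer with $d^q\gg n_{\mathsf{min}}$. Up to subpolynomial factors, the threshold is $\sqrt{d^q n_{\mathsf{min}}}$ majority points. Below it, some wide reweighted model fits all the data and has optimal worst-group error. Above it, every reweighted model that fits the majority is no better than chance on some group, at every width including infinite width. We prove a similar threshold for bias-free two-layer ReLU networks of any width with both layers trained.

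## 1 Introduction

When a spurious attribute predicts the label on most of the training set, a model can be accurate on average and still fail on the remaining minority. The usual remedy is to upweight the minority. Sagawa et al. (2020) showed that this stops working once the model can fit all of its training data, whereas subsampling the majority continues to work. They suggested that there is a tension between overparameterization and using all the data. Their theorem concerns one estimator, the linear max-margin classifier, so it leaves open whether a better training objective removes the tension.

Later work suggests that it does. Group-dependent margins, temperatures and polynomially-tailed losses all change which interpolating model is selected, and can provably give low worst-group error (Kini et al., 2021; Wang et al., 2022; Behnia et al., 2022; Lu et al., 2022; Lai and Muthukumar, 2024). The guarantees that allow extreme imbalance are for linear models in very high dimension. One might hope that a sufficiently wide nonlinear model supplies the same room.

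We show that it does not. These methods, like group DRO and ordinary reweighting, return a nonnegative combination of the signed training examples. We analyze all such combinations at once. The amount of majority data that they can fit while remaining robust is a geometric mean,

$$
n_{\mathsf{maj}}\approx\sqrt{(\text{effective dimension})\times n_{\mathsf{min}}},
$$

and increasing the width does not raise this limit.

We establish this law, with matching upper and lower bounds, in both settings of Sagawa et al. The first is the random features setting, which they studied only by simulation (Theorem 1). The second is their setting with explicit noise features, where we allow two-layer networks that learn their features (Theorem 2). In the first setting, an imbalance ratio of $d^{1+\epsilon}$ defeats every reweighting algorithm that reaches zero training error. Subsampling brings the majority back under the limit (Section 5).

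## 2 Setup

**Groups and errors.** Each example has an input $x$, a label $y\in\{\pm1\}$ and a spurious attribute $a\in\{\pm1\}$. Its group is $(y,a)$. The two majority groups ($a=y$) have $n_{\mathsf{maj}}/2$ training points each, and the two minority groups ($a=-y$) have $n_{\mathsf{min}}/2$ each, where $n_{\mathsf{min}}\le n_{\mathsf{maj}}$. All $n=n_{\mathsf{maj}}+n_{\mathsf{min}}$ points are independent. We write $G_{\mathsf{maj}}$ and $G_{\mathsf{min}}$ for the index sets, and

$$
\mathrm{Err}_{\mathsf{wg}}(f)=\max_{(y,a)}\ \mathbb P\big(yf(x)\le 0\mid y,a\big).
$$

**Implicit-memorization setting.** Here $x=[x_{\mathsf{core}},x_{\mathsf{spu}}]\in\mathbb R^{2d}$ has independent blocks

$$
x_{\mathsf{core}}\sim\mathcal N(ye,\sigma_{\mathsf{core}}^2I_d),\qquad x_{\mathsf{spu}}\sim\mathcal N(ae,\sigma_{\mathsf{spu}}^2I_d),
$$

where $e$ is a unit vector. This is the distribution in Section 4 of Sagawa et al., divided by $\sqrt d$. Models are linear in the features $\mathrm{ReLU}(Wx)\in\mathbb R^m$, where the rows of $W$ are independent and uniform on the sphere. The width $m=\infty$ denotes the limiting kernel.

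**Explicit-memorization setting.** Here $x=[x_{\mathsf{core}},x_{\mathsf{spu}},x_{\mathsf{noise}}]$. The first two blocks are as above with $d=1$, and $x_{\mathsf{noise}}\sim\mathcal N(0,\sigma_{\mathsf{noise}}^2I_N/N)$ is independent of them. Models are networks

$$
f(x)=\sum_l c_l\,\mathrm{ReLU}(u_l\cdot x)
$$

with any number of hidden units.

In both settings $n\to\infty$, the constant $\sigma_{\mathsf{core}}>0$ is fixed, and $\sigma_{\mathsf{spu}}^2\log n\to0$. The last condition slightly strengthens the one in the theorem of Sagawa et al. Two groups with the same $a$ are Gaussians at Mahalanobis distance $2/\sigma_{\mathsf{core}}$. Hence the least worst-group error of any classifier is

$$
\mathrm{Err}^\star=\Phi(-1/\sigma_{\mathsf{core}}),
$$

attained by $x_{\mathsf{core}}\cdot e$. Here $\Phi$ is the Gaussian CDF. "With high probability" (w.h.p.) means with probability tending to one.

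**Reweighting algorithms.** We describe algorithms by the models they can output.

**Definition 1 (Reweighted model).** A model $w\cdot\varphi(x)$ on fixed features $\varphi$ is *reweighted* if $w=\sum_i\alpha_iy_i\varphi(x_i)$ with all $\alpha_i\ge0$. A two-layer network is *reweighted* if each hidden unit satisfies $u_l=\mathrm{sign}(c_l)\sum_i b_{li}y_ix_i$ with all $b_{li}\ge0$.

On fixed features, a gradient step on a nonincreasing function of the margins adds a nonnegative combination of the vectors $y_i\varphi(x_i)$. Weight decay only shrinks $w$. So every iterate of (stochastic) gradient descent from zero is reweighted, as is every limiting direction. The weights and losses may vary across examples and over time, and may depend on anything, including the true distribution. This covers importance weighting, group DRO, logit adjustment, vector scaling, importance tempering, polynomially-tailed losses, subsampling and early stopping.

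For networks, stationarity of such a loss with weight decay $\lambda>0$ reads $\lambda u_l=c_l\sum_i\pi_{li}y_ix_i$ with $\pi_{li}\ge0$. Thus every stationary point is reweighted. The same holds for every KKT point of the max-margin problem with arbitrary example-dependent margins. These include the limiting directions of gradient flow (Lyu and Li, 2020; Lu et al., 2022).

## 3 Width does not let reweighting use all the data

### 3.1 Random features

**Theorem 1.** *In the implicit-memorization setting, let $n_{\mathsf{min}}=d^{\gamma+o(1)}$ and $n_{\mathsf{maj}}=d^{\Gamma+o(1)}$, where $\gamma>1$ is not an even integer. Let $q$ be the least even integer above $\gamma$.*

*(a) Suppose $\Gamma>(\gamma+q)/2$. For any sequence of widths $m\in\mathbb N\cup\{\infty\}$, w.h.p. every reweighted model $f$ with zero training error on the majority satisfies*

$$
\mathrm{Err}_{\mathsf{wg}}(f)\ge \tfrac12-o(1).
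$$

*(b) Suppose $\Gamma<(\gamma+q)/2$ and $n^4\le m\le\infty$. Then w.h.p. some reweighted model $f$ has zero training error and*

$$
\mathrm{Err}_{\mathsf{wg}}(f)\le \mathrm{Err}^\star+o(1).
$$

For example, when $n_{\mathsf{min}}$ lies between $d$ and $d^2$, the threshold is $n_{\mathsf{maj}}\approx d\sqrt{n_{\mathsf{min}}}$. In general $q<\gamma+2$, so part (a) applies whenever $n_{\mathsf{maj}}/n_{\mathsf{min}}\ge d^{1+\epsilon}$.

Part (a) assumes no margin and no norm bound. The failure is also not caused by a lack of expressivity. At infinite width, the model class contains an interpolator with error $\mathrm{Err}^\star+o(1)$ for every $\Gamma$ (Appendix B.4).

### 3.2 Networks with learned features

For $\delta\in[0,1]$, define

$$
\Psi(\delta)=\Phi\big(\Phi^{-1}(1-\delta)-2/\sigma_{\mathsf{core}}\big),
$$

and set $\Psi(\delta)=0$ for $\delta>1$. This function is continuous and nonincreasing, with $\Psi(0)=1$.

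**Theorem 2.** *In the explicit-memorization setting, suppose $N\ge n$, $n_{\mathsf{min}}\to\infty$ and $n_{\mathsf{min}}+\sigma_{\mathsf{noise}}^2=o(n/\log^2n)$.*

*(a) Suppose $n_{\mathsf{maj}}\gg\sqrt{Nn_{\mathsf{min}}}$ and $\sigma_{\mathsf{noise}}^4\gg Nn_{\mathsf{min}}(\log n)/n$. Then w.h.p. every reweighted network $f$, of every width, satisfies*

$$
\mathrm{Err}_{\mathsf{wg}}(f)\ge\tfrac12\Psi(2\hat\delta)-o(1),
$$

*where $\hat\delta$ is its training error on the majority. If $\hat\delta=0$, the bound is $\tfrac12-o(1)$.*

*(b) Suppose $n_{\mathsf{maj}}\ll\sqrt{Nn_{\mathsf{min}}}$. Then w.h.p. some reweighted network with two hidden units has zero training error and worst-group error $\mathrm{Err}^\star+o(1)$.*

Given the first condition in (a), the second holds whenever $\sigma_{\mathsf{noise}}^2\ge\sqrt{n\log n}$. Part (a) also constrains regularization. Above the threshold, a reweighted network that beats chance by a constant must misclassify a constant fraction of the majority training points.

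### 3.3 An intuitive story

Consider a linear model $w=\sum_i\alpha_iy_ix_i$ in the explicit setting. The noise features of example $i$ raise its own margin by about $r_i=\sigma_{\mathsf{noise}}^2\alpha_i$, so $r_i$ measures how strongly it is memorized. The same coefficients determine the spurious weight:

$$
\sigma_{\mathsf{noise}}^2\,w_{\mathsf{spu}}\approx\sum_{i\in G_{\mathsf{maj}}}r_i-\sum_{i\in G_{\mathsf{min}}}r_i .
$$

A model that relies on the core feature must memorize a constant fraction of the majority. The first sum is then of order $n_{\mathsf{maj}}$. Since the coefficients are nonnegative, only the minority can cancel it. A typical minority point must therefore be memorized with strength $n_{\mathsf{maj}}/n_{\mathsf{min}}$, far more than is needed to fit it.

This excess leaks into other predictions as noise of variance

$$
\frac1N\sum_ir_i^2\gtrsim \frac{n_{\mathsf{maj}}^2}{Nn_{\mathsf{min}}}.
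$$

Beyond the threshold, the leak overwhelms the core feature.

With random features, the degree-$q$ part of the kernel plays the role of the noise. It is the lowest-degree part in which the minority points are nearly orthogonal. Its dimension is of order $d^q$ however wide the model is.

## 4 Theoretical analysis

The lower bounds have three ingredients. Full proofs are in the appendices.

**Reduction to a linear function.** Since $\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)=t$, the odd part of each of our models is linear. Let $P_+$ and $P_-$ be the laws of $x$ in the two majority groups, and let $P=(P_++P_-)/2$.

**Lemma 1.** *If $f(x)-f(-x)$ always has the sign of $\ell\cdot x$, then $\mathrm{Err}_{\mathsf{wg}}(f)\ge\frac12\Psi\big(P_+(\ell\cdot x\le0)\big)$.*

*Proof.* Draw $x$ from the group $(-1,+1)$, so that $-x$ is drawn from $(+1,-1)$. If both are classified correctly, then $f(x)<0<f(-x)$, and so $\ell\cdot x<0$. The two minority errors therefore sum to at least $\mathbb P(\ell\cdot x\ge0)$.

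Here $\ell\cdot x$ is Gaussian with the same variance as under $P_+$. Its mean is shifted by $-2\,\ell_{\mathsf{core}}\cdot e$, which is at most $2/\sigma_{\mathsf{core}}$ standard deviations. Hence $\mathbb P(\ell\cdot x\ge0)\ge\Psi(P_+(\ell\cdot x\le0))$. ∎

**A bound on total memorization.** Sagawa et al. construct a separator that uses the spurious feature and memorizes the minority, and compare its norm with that of the max-margin solution. We use such a separator as a dual certificate, which requires no optimality of $f$.

Let $f=\sum_i\alpha_iy_iK(x_i,\cdot)$ with $\alpha\ge0$. Suppose a function $g$ satisfies $y_j\mathbb E_P[K(x_j,x)g(x)]\ge\frac12$ for all $j$. Multiplying by $\alpha_j$ and summing gives

$$
\|\alpha\|_1\le2\,\mathbb E_P[fg]. \tag{1}
$$

For random features we construct such a $g$ with norm about $\sqrt{d^qn_{\mathsf{min}}}$. Above the threshold, the average majority coefficient is then negligible compared with the size of $f$.

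**Uniform leave-one-out.** A point with a negligible coefficient could still be fit through the coefficients of other points. The next lemma rules this out for all coefficients simultaneously.

Fix a majority group $G$, a feature map $\chi$ and a function $k$. Suppose that, for some $r\ge2$,

$$
\mathbb E\|\chi(x)\|^2\le D,\qquad \big(\mathbb E|k(x',x)|^r\big)^{1/r}\le\beta,
$$

whenever $x$ is drawn from $G$ and $x'$ is drawn independently from any group. A *unit* and its *size* are

$$
h(x)=v\cdot\chi(x)+\sum_ib_ik(x_i,x),\qquad |h|=\sqrt D\,\|v\|_2+n^{1/r}\beta\sqrt{\log n}\,\|b\|_1 .
$$

Write $h^{(j)}$ for $h(x_j)$ with the term $i=j$ deleted. For $f=\sum_lc_l\,\mathrm{ReLU}(h_l)$, put $f^{(j)}=\sum_lc_l\,\mathrm{ReLU}(h_l^{(j)})$. A single unit has this form, since $h=\mathrm{ReLU}(h)-\mathrm{ReLU}(-h)$.

**Lemma 2.** *There is an absolute constant $C$ such that, for every 1-Lipschitz $\psi$ and every $R>0$,*

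$$
\mathbb E\sup_{\sum_l|c_l||h_l|\le R}\Big[\mathbb E_{x\sim G}\,\psi(f(x))-\frac1{|G|}\sum_{j\in G}\psi(f^{(j)})\Big]\le\frac{CR}{\sqrt n}.
$$

Together, (1) and Lemma 2 show that the majority training points are fit by a pattern that also holds on majority test points. This forces the linear part of $f$ to follow the spurious feature, and Lemma 1 finishes the proof.

## 5 Subsampling

Suppose we are in case (a) of Theorem 1. Subsampling the majority to size $n_{\mathsf{min}}$ replaces $\Gamma$ by $\gamma<(\gamma+q)/2$, which puts us in case (b). So a wide reweighted model can fit a balanced subsample with optimal worst-group error, while no reweighted model that fits the full data beats chance. The subsample need not be balanced: any size polynomially below $\sqrt{d^qn_{\mathsf{min}}}$ and at least $n_{\mathsf{min}}$ works.

In the explicit setting, the subsampling procedure of Sagawa et al. succeeds without tuning.

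**Proposition 1.** *Suppose $n_{\mathsf{min}}\to\infty$, $N\gg n_{\mathsf{min}}$ and $\sigma_{\mathsf{noise}}^2\ll n_{\mathsf{min}}$. Then w.h.p. the linear max-margin classifier on a group-balanced subsample has worst-group error $\mathrm{Err}^\star+o(1)$.*

This is an instance of the squared hinge reduction of Shamir (2022), and we give a short proof in Appendix D. Proposition 1 and Theorem 2(a) apply together when, for example, $n_{\mathsf{min}}=n^{0.5}$, $N=n^{1.2}$ and $\sigma_{\mathsf{noise}}^2=n^{0.4}$.

## 6 Related work

**Adjusted losses.** Kini et al. (2021), Wang et al. (2022) and Lu et al. (2022) design losses whose effect survives interpolation. The linear guarantees of Wang et al. (2022), Behnia et al. (2022) and Lai and Muthukumar (2024) assume dimension at least of order $n^2\log n$. In the setting of Theorem 2, dimension of order $n_{\mathsf{maj}}^2/n_{\mathsf{min}}$ is necessary for all such methods, even with a hidden layer of unlimited width.

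**Lower bounds.** The closest result is that of Wald et al. (2023). They construct Gaussian problems on which every learning rule fails if it returns a linear separator with a prescribed normalized margin. Their argument is also dual, and also produces a square root of the minority size. It covers more learning rules than ours. Our results need no margin, cover nonlinear models of every width, and give a matching threshold.

Zhai et al. (2023) show that generalized reweighting behaves like ERM under conditions on the weights and the loss. Our class also contains methods that behave very differently from ERM. Chen and Feng (2026) give a limitation of reweighting in transfer classification that holds for data-dependent weights.

**Subsampling.** Chatterji et al. (2022) show that undersampling is minimax optimal in nonparametric classification, so extra majority data need not help. We show when fitting that data must hurt. Chaudhuri et al. (2023) analyze subsampling for linear max-margin classifiers, and Maity et al. (2022) analyze it for random features.

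**Techniques.** Pairing a nonnegative combination of examples with a separator goes back to the perceptron bound (Novikoff, 1962). The absence of higher odd harmonics in bias-free ReLU networks is known (Basri et al., 2019). Splitting a kernel by degree at polynomial sample sizes follows Ghorbani et al. (2021). The leave-one-out test for positive coefficients in Appendix B.4 is that of Hsu et al. (2021).

## 7 Discussion

In both settings, the tension proposed by Sagawa et al. holds for the entire family of reweighting methods. Past the threshold, a method that fits all the data and is robust must leave the set of reweighted models. Losses that push large margins back down, preconditioned optimizers and post-hoc corrections can do so, and our lower bounds do not cover them.

The results have three limitations. First, the lower bounds use the absence of bias terms. We expect Theorem 2(a) to fail for wide networks with trainable biases, and we do not treat deeper networks. Second, parts (b) are existence results whose coefficients use knowledge of the distribution. They establish sharpness but are not practical algorithms. Third, the statements are asymptotic, so they do not contradict gains from adjusted losses at moderate imbalance.

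## A Preliminaries

### A.1 Standard inequalities

Besides the VC inequality, Gaussian tail bounds and the contraction principle (Ledoux and Talagrand, 1991), we use the following.

- **Rosenthal's inequality** (Pinelis, 1994). For independent centered $X_i$ in a Hilbert space and $p\ge2$,
$$
\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|^p\Big)^{1/p}\le C_p\Big[\big(\textstyle\sum_i\mathbb E\|X_i\|^2\big)^{1/2}+\big(\mathbb E\max_i\|X_i\|^p\big)^{1/p}\Big].
$$
In particular, a sum of $k$ such terms has $L^p$ norm at most $2C_p\sqrt k$ times the largest $L^p$ norm of a term.
- **Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $k\times k$ matrices have norms at most $1/\mu$ and their sum has mean $I$. Then the sum is $\succeq I/2$ with probability at least $1-ke^{-\mu/8}$.
- **Gaussian polynomials** (Janson, 1997). Under any Gaussian measure, a polynomial $v$ of degree at most $Q$ satisfies $\|v\|_p\le C_{p,Q}\|v\|_1$.
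- **Small balls.** A Gaussian $Z$ with any mean and $\mathbb EZ^2=1$ satisfies
$$
\mathbb P(|Z|\le t)\le Ct. \tag{2}
$$
Indeed, either its variance or its squared mean is at least $1/2$, and in both cases its density on $[-\frac12,\frac12]$ is bounded by a constant.

### A.2 Proof of Lemma 2

Draw independent copies $x_j'$ of the points $x_j$, $j\in G$. The population term is the expected average of $\psi(f(x_j'))$. By Jensen's inequality, it suffices to bound the expected supremum of the difference between the two sample averages.

Enlarge the class by letting $b$ also have coordinates on the copies. When a unit is evaluated at an original point or a copy, delete that point's own term. For models in the original class, this does not change the values at the copies.

The enlarged class is invariant under exchanging $x_j$ and $x_j'$. Symmetrization with independent uniform signs $\epsilon_j$ therefore bounds the left side of the lemma by

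$$
\frac2{|G|}\,\mathbb E\sup_f\sum_{j\in G}\epsilon_j\psi(f^{(j)}).
$$

Remove $\psi$ by contraction. Then use $\sum_l|c_l||h_l|\le R$ and the homogeneity of ReLU to pass to a single unit, and remove ReLU by contraction. This gives the bound

$$
\frac{4R}{|G|}\,\mathbb E\sup_{|h|\le1}\Big|\sum_{j\in G}\epsilon_jh^{(j)}\Big|
\le\frac{4R}{|G|}\left[\frac{\mathbb E\|\sum_j\epsilon_j\chi(x_j)\|}{\sqrt D}+\frac{\mathbb E\max_i|\sum_{j\ne i}\epsilon_jk(x_i,x_j)|}{n^{1/r}\beta\sqrt{\log n}}\right].
$$

Here $i$ ranges over at most $2n$ original points and copies. The first numerator is at most $\sqrt{D|G|}$. By the sub-Gaussian maximal inequality and then Minkowski's inequality, the second is at most

$$
\sqrt{2\log4n}\ \mathbb E\max_i\Big(\sum_{j\ne i}k(x_i,x_j)^2\Big)^{1/2}\le\sqrt{2\log4n}\,(2n)^{1/r}\beta\sqrt{|G|}.
$$

Since $|G|\ge n/4$, the lemma follows. ∎

## B Proof of Theorem 1

### B.1 Notation and definitions

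Put $\Lambda=\sqrt{d^qn_{\mathsf{min}}}$ and $\hat x=x/\|x\|$. Since $q-2<\gamma<q$, for large $d$ we have

$$
\Lambda\ge\max\{d,\ d^{q-1},\ n_{\mathsf{min}}\}. \tag{3}
$$

By homogeneity, the reweighted models are, up to the positive factor $\|x\|$, the functions $f=\sum_i\alpha_iy_iK(x_i,\cdot)$ with $\alpha\ge0$ and

$$
K(x',x)=\frac2m\sum_{l=1}^m\mathrm{ReLU}(\omega_l\cdot\hat x')\,\mathrm{ReLU}(\omega_l\cdot\hat x).
$$

Here the $\omega_l$ are the rows of $W$, scaled to norm $\sqrt{2d}$. The mean of $K$, and its value for $m=\infty$, is $\kappa(\hat x'\cdot\hat x)$, where (Cho and Saul, 2009)

$$
\kappa(t)=\frac1\pi\Big(\sqrt{1-t^2}+t(\pi-\arccos t)\Big),\qquad\kappa''(t)=\frac1{\pi\sqrt{1-t^2}} .
$$

The Taylor coefficients of $\kappa$ are nonnegative and sum to one. They are positive exactly in degree one and in the even degrees. Its Taylor polynomial $\kappa_k$ of degree $k$ thus satisfies $|\kappa(t)-\kappa_k(t)|\le|t|^{k+1}$. For every $m$, we have $f(x)-f(-x)=2\,\ell\cdot\hat x$ for some vector $\ell$.

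Norms $\|\cdot\|_p$ of functions of $x$ are taken under $P$. Constants may depend on $\gamma$, $\Gamma$, $\sigma_{\mathsf{core}}$ and on fixed degrees and moment orders.

We write $Z\prec b$ if $\mathbb P(|Z|>d^\epsilon b)\le d^{-C}$ for all $\epsilon,C>0$ and all large $d$. This holds if every moment of $Z/b$ is bounded. Such bounds, when uniform, survive a maximum over polynomially many indices.

We use four facts.

**(F1)** In each group, $\|x\|/\sqrt d$ and its reciprocal have bounded moments of every order. So does $\sqrt d\,u\cdot\hat x$, uniformly over unit vectors $u$. This follows from Gaussian and chi-square moments.

**(F2)** For fixed $x,x'$, every moment over $W$ of $\sqrt m\,(K(x',x)-\kappa(\hat x'\cdot\hat x))$ is bounded. This is Rosenthal's inequality.

**(F3)** Each group's law has a density with respect to $P$ that is bounded in $L^2(P)$. Indeed, each minority law is a shift of a majority law by Mahalanobis distance $2/\sigma_{\mathsf{core}}$.

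**(F4)** A polynomial $v$ in $\hat x$ of bounded degree satisfies $\|v\|_p\lesssim\|v\|_2$.

To prove (F4), note that $P$ is symmetric, so the even and odd parts of $v$ are orthogonal. We may therefore assume that $v$ has one parity. Then $|v|$ has the same law under $P$ as under the Gaussian $P_+$, and $v=v_0(x)/\|x\|^k$ for a polynomial $v_0$ of bounded degree $k$. Hölder's inequality, (F1) and the bound for Gaussian polynomials give

$$
\|v\|_p\lesssim d^{-k/2}\|v_0\|_{2p}\lesssim d^{-k/2}\|v_0\|_1\lesssim\|v\|_2 .
$$

### B.2 The dual certificate

**Proposition 2.** *Suppose $m\ge d^c\Lambda$ for some $c>0$. There is a function $g$, depending on the training set, with $\|g\|_p\prec\Lambda$ for every fixed $p$, such that w.h.p.*

$$
y_j\,\mathbb E_P[K(x_j,x)g(x)]\ge\tfrac12\quad\text{for all } j.
$$

*Proof.* Write $Tg(x')=\mathbb E_P[\kappa(\hat x'\cdot\hat x)g(x)]$. We take $g=g_1+g_2$.

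**Using the spurious feature.** Let $e_{\mathsf c}=[e,0]$ and $e_{\mathsf s}=[0,e]$. The matrix $\mathbb E_P[xx^\top]$ preserves their span. On that span it has bounded entries and determinant at least $\sigma_{\mathsf{core}}^2$. So $\mathbb E_P[xx^\top]h=e_{\mathsf s}$ for some $h$ of bounded norm. Put

$$
g_1(x)=2\sigma_{\mathsf{core}}\sqrt d\,\|x\|\,(h\cdot x).
$$

Then $\|g_1\|_p\lesssim d\le\Lambda$. Since $g_1$ is odd and the odd part of $\kappa$ is $t/2$,

$$
Tg_1(x')=\sigma_{\mathsf{core}}\sqrt d\ \hat x'\cdot e_{\mathsf s}.
$$

W.h.p., $\|x_j\|=(1+o(1))\sigma_{\mathsf{core}}\sqrt d$ and $x_j\cdot e_{\mathsf s}=a_j+o(1)$ for all $j$. Hence

$$
y_jTg_1(x_j)=y_ja_j+o(1). \tag{4}
$$

**Memorizing the minority.** Write the component of $x_{\mathsf{core}}$ orthogonal to $e$ as $\varrho\theta$, with $\varrho\ge0$ and $\|\theta\|=1$. In every group, $\theta$ is uniform on the sphere of $\mathbb R^{d-1}$ and independent of $(\varrho,\ x_{\mathsf{core}}\cdot e,\ x_{\mathsf{spu}})$.

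Let $H$ be the degree-$q$ Gegenbauer polynomial for this sphere, normalized by $H(1)=1$. Let $t$ be one coordinate of a uniform $\theta$. The Funk–Hecke and Rodrigues formulas (Atkinson and Han, 2012) give

$$
\mathbb E_\theta[F(\theta'\cdot\theta)H(\theta''\cdot\theta)]=\mathbb E[F(t)H(t)]\;H(\theta'\cdot\theta''), \tag{5}
$$

$$
\mathbb E[F(t)H(t)]=R_d\,\mathbb E\big[F^{(q)}(t)(1-t^2)^q\big],\qquad R_d\asymp d^{-q}. \tag{6}
$$

Also $\mathbb EH(t)=0$, and the coefficient of $t^{q-2k}$ in $H$ is $O(d^{-k})$. So $d^{q/2}H(t)$ has bounded moments.

For a constant $C_0$ chosen below, define

$$
U(\theta)=\sum_{i\in G_{\mathsf{min}}}y_iH(\theta_i\cdot\theta),\qquad g_2(x)=C_0\,d^q\,U(\theta).
$$

For fixed $\theta$, the summands of $U$ are independent and centered. By Rosenthal's inequality, each $L^p$ norm of $U(\theta)$ over the training set is $O(\sqrt{n_{\mathsf{min}}/d^q})$. Fubini's theorem then gives $\|g_2\|_p\prec\Lambda$. Conditioning on $\theta_j$ and using $\gamma<q$ shows that w.h.p., for all $j$,

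$$
y_jU(\theta_j)=\mathbb 1[j\in G_{\mathsf{min}}]+o(1).
$$

Next write $\hat x'\cdot\hat x=c_0+c_1\,\theta'\cdot\theta$. Here $c_1=\varrho\varrho'/(\|x\|\|x'\|)$, neither coefficient depends on $\theta$, and $|c_0|+c_1\le1$ by Cauchy–Schwarz. By (5) and (6),

$$
Tg_2(x')=C_0\,d^q\lambda(x')U(\theta'),\qquad\lambda(x')=R_d\,\mathbb E\big[c_1^q\,\kappa^{(q)}(c_0+c_1t)(1-t^2)^q\big].
$$

For $|s|<1$ we have

$$
0<\kappa^{(q)}(0)\le\kappa^{(q)}(s)\le q!\,(1-|s|)^{-q}.
$$

The lower bound holds because $\kappa^{(q)}$ is even with nonnegative coefficients. The upper bound is Cauchy's estimate, since $|\kappa|\le1$ on the unit disk.

As $1-|c_0+c_1t|\ge c_1(1-|t|)$, we get $\lambda(x')\lesssim d^{-q}$. We also get $\lambda(x')\gtrsim d^{-q}$ when $\varrho'\ge\|x'\|/2$, which w.h.p. holds at all training points. Choose $C_0$ so that $C_0d^q\lambda(x_j)\ge2$ on this event. Together with (4), this gives $y_jTg(x_j)\ge1-o(1)$ for all $j$.

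**Finite width.** Put $G(\omega)=\mathbb E_P[\mathrm{ReLU}(\omega\cdot\hat x)g(x)]$. Then

$$
\mathbb E_P[K(x_j,x)g(x)]=\frac2m\sum_l\mathrm{ReLU}(\omega_l\cdot\hat x_j)\,G(\omega_l).
$$

Given the training set, this is an average of independent terms with mean $Tg(x_j)$.

The contribution of $g_1$ to $G(\omega)$ is $\sigma_{\mathsf{core}}\sqrt d\,\omega\cdot e_{\mathsf s}$. By (5), the contribution of $g_2$ is $C_0d^q\lambda'(\omega)U(\theta(\omega))$, where $\lambda'(\omega)$ is an average of terms $\mathbb E[F(t)H(t)]$ with $F$ being $\|\omega\|$-Lipschitz. Since $\mathbb EH(t)=0$,

$$
|\lambda'(\omega)|\le\|\omega\|\,\mathbb E|tH(t)|\lesssim d^{-q/2}.
$$

Thus each $L^p$ norm of $G$ over $\omega$ is $\prec\sqrt d+\sqrt{n_{\mathsf{min}}}\le2\sqrt\Lambda$. By Hölder's and Rosenthal's inequalities, the average differs from its mean by a term $\prec\sqrt{\Lambda/m}\le d^{-c/2}$, uniformly in $j$. ∎

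### B.3 Above the threshold

Choose $c>0$ with $n\ge d^{8c}\Lambda$. Let $f$ be reweighted with zero training error on the majority. By Lemma 1, it suffices to show that $P_+(\ell\cdot x\le0)=o(1)$, uniformly in $f$.

**Narrow models.** If $m<d^c\Lambda$, then $m=o(n)$. Given $W$, the VC inequality shows that both majority test errors are $o(1)$. If $\ell\cdot x\le0$, then $f(x)\le0$ or $f(-x)\ge0$. So $P_+(\ell\cdot x\le0)$ is at most the sum of these two errors, and we are done.

From now on, $m\ge d^c\Lambda$.

**Normalization.** Fix $p>2$ so large that $n^{2/(p-2)}\le d^c$, and let $p'=p/(p-1)$. Proposition 2 and (1) give $\|\alpha\|_1\le2\|g\|_p\|f\|_{p'}$. Since $\alpha\ne0$, we may scale $f$ so that $\|f\|_{p'}=1$. Then

$$
\|\alpha\|_1\le2\|g\|_p\prec\Lambda. \tag{7}
$$

**Removing the low degrees.** Let $V\subset L^2(P)$ be the space of polynomials in $\hat x$ of degree less than $q$. Let $\chi$ be the vector of an orthonormal basis, and let $\Pi$ be the orthogonal projection onto $V$. By (3), $D=\dim V\lesssim d^{q-1}\le\Lambda$. By (F4),

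$$
\|\Pi f\|_2=\sup_{v\in V,\ \|v\|_2=1}\mathbb E_P[fv]\le\sup_v\|v\|_p\lesssim1 .
$$

Define $k(x',\cdot)=(I-\Pi)K(x',\cdot)$, so that

$$
f=\Pi f+\sum_i\alpha_iy_ik(x_i,\cdot).
$$

Put $E(x',x)=K(x',x)-\kappa_{q-1}(\hat x'\cdot\hat x)$. Then $k(x',\cdot)=(I-\Pi)E(x',\cdot)$. Let $\beta=d^{-q/2}+m^{-1/2}$. By (F1) and (F2), $E(x',x)/\beta$ has bounded moments over $(W,x)$, uniformly in $x'$. By (F4), $\|\Pi E(x',\cdot)\|_r\lesssim\|E(x',\cdot)\|_2$ for each $r$. So $k(x',x)/\beta$ also has bounded moments.

On the diagonal, $E(x_j,x_j)\prec1$ by (F2), and $\|\chi(x_j)\|\prec\sqrt D$ for majority points by (F4). Therefore

$$
|k(x_j,x_j)|\le|E(x_j,x_j)|+\|E(x_j,\cdot)\|_2\,\|\chi(x_j)\|\prec1+\beta\sqrt D\lesssim1 .
$$

**The majority is not memorized.** For $j\in G_{\mathsf{maj}}$ we have $y_jf(x_j)>0$, and hence

$$
(-y_jf^{(j)})_+\le\alpha_j|k(x_j,x_j)|.
$$

By (7), these terms sum to at most $d^\epsilon\Lambda$ w.h.p., for any fixed $\epsilon>0$.

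Condition on $W$ and apply Lemma 2 to each majority group, with $\psi(u)=(-yu)_+$ and $r$ a large constant. In each group $\mathbb E\|\chi\|^2\le2D$. By (3) and $m\ge\Lambda$,

$$
\Lambda\beta=\sqrt{n_{\mathsf{min}}}+\Lambda/\sqrt m\le2\sqrt\Lambda .
$$

So w.h.p. the size of $f$ is at most $d^\epsilon\sqrt\Lambda$, where $\epsilon$ can be made arbitrarily small by increasing $r$. Markov's inequality now gives, w.h.p. and uniformly in $f$,

$$
\eta:=\mathbb E_P(-yf(x))_+\le d^{2\epsilon}\Big(\frac\Lambda n+\sqrt{\frac\Lambda n}\Big)\le d^{-2c}. \tag{8}
$$

**The linear part follows the spurious feature.** W.h.p. $\|f\|_2\le\|\alpha\|_1\max_i\|K(x_i,\cdot)\|_2\le n$. Interpolation gives

$$
1=\|f\|_{p'}\le\|f\|_1^{1-2/p}\,\|f\|_2^{2/p},
$$

so $\|f\|_1\ge n^{-2/(p-2)}\ge d^{-c}$. By (8), $\eta=o(\|f\|_1)$.

The map $x\mapsto-x$ exchanges $P_+$ and $P_-$. Using $|f|=yf+2(-yf)_+$ and the convexity of $(\cdot)_+$, we obtain

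$$
\mathbb E_{P_+}[\ell\cdot\hat x]=\mathbb E_P[yf]=\|f\|_1-2\eta,\qquad\mathbb E_{P_+}(-\ell\cdot\hat x)_+\le\eta .
$$

Let $S^2=\mathbb E_{P_+}(\ell\cdot x)^2$. By (F1) and Cauchy–Schwarz, $\mathbb E_{P_+}[\ell\cdot\hat x]\lesssim S/\sqrt d$. Hence $S>0$ and $\eta=o(S/\sqrt d)$.

Since $\|x\|\le2\sigma_{\mathsf{core}}\sqrt d$ with probability $1-o(1)$, Markov's inequality gives $P_+(\ell\cdot x\le-tS)=o(1)$ for each fixed $t>0$. By (2), $P_+(\ell\cdot x\le0)\le Ct+o(1)$. Letting $t\to0$ proves part (a). ∎

### B.4 Below the threshold

We interpolate targets equal to the core classifier plus centered noise that always has the sign of the label. We then check that the coefficients have the required signs.

**Independent sampling.** Draw the $n$ examples i.i.d. from the mixture of the four groups with the training proportions. The group sizes equal their prescribed values with probability at least $(n+1)^{-4}$. Each event below fails with probability smaller than every power of $d$, so we may condition on the group sizes at the end.

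**Targets.** Let $\rho=n/n_{\mathsf{min}}$ and $f^\star(x)=\sigma_{\mathsf{core}}\sqrt d\,\hat x\cdot e_{\mathsf c}$. Let $p(y\mid x)$ be the conditional law of the label under the mixture. Define

$$
\xi_i=\frac{y_i\log d}{p(y_i\mid x_i)},\qquad t_i=f^\star(x_i)+\xi_i .
$$

Given the inputs, the $\xi_i$ are independent and centered. The odds of either label are at most $\rho\exp(2|x_{\mathsf{core}}\cdot e|/\sigma_{\mathsf{core}}^2)$. So both possible values of $|\xi_i|$, and the conditional variance of $\xi_i$, are $\prec\rho$.

Also $y_i\xi_i\ge\log d$, while Gaussian tails give $\max_i|f^\star(x_i)|\le\frac12\log d$. Thus $y_it_i\ge\frac12\log d$.

**A ridge estimator.** Fix $Q\ge q$ with $d^Q\ge n^4$, and put $\tau=1-\kappa_Q(1)$, a positive constant. Write $\kappa_Q(\hat x'\cdot\hat x)=\phi(x')\cdot\phi(x)$. The map $\phi$ has polynomial dimension and $\|\phi\|\le1$. Moreover, $f^\star=w^\star\cdot\phi$ with $\|w^\star\|^2\lesssim d$.

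Let $\phi_i=\phi(x_i)$, let $\mathbf K$ be their Gram matrix, and define

$$
M=\sum_i\phi_i\phi_i^\top+\tau I,\qquad b=(\mathbf K+\tau I)^{-1}t,\qquad\hat f(x)=\sum_ib_i\,\kappa_Q(\hat x_i\cdot\hat x).
$$

Equivalently,

$$
\hat f-f^\star=-\tau(M^{-1}w^\star)\cdot\phi+\sum_i\xi_iu_i,\qquad u_i=(M^{-1}\phi_i)\cdot\phi. \tag{9}
$$

Apply matrix Chernoff with $\mu=\log^2d$ to $\sum_i\phi_i\phi_i^\top+\mu I$, whitened by its mean. The deterministic term can be split into arbitrarily small pieces. We obtain $n\,\mathbb E[\phi\phi^\top]\preceq(2\mu/\tau)M$. As $P$ has weight at least $1/2$ in the mixture,

$$
\|w\cdot\phi\|_2^2\le\frac{4\log^2d}{\tau n}\,w^\top Mw\quad\text{for all }w. \tag{10}
$$

Therefore the first term of (9) has squared norm $\prec d/n$. Also $\|u_i\|_2^2\prec1/n$, because $\phi_i^\top M^{-1}\phi_i\le1$.

**Its error.** Let $V_0$ be spanned by the linear functions of $\hat x$ and the even polynomials in $\hat x$ of degree at most $q-2$. Its dimension is $D_0\lesssim d+d^{q-2}$. Let $\Pi_0$ be the projection onto $V_0$ in $L^2(P)$.

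For $v\in V_0$ of unit norm, put $z=\mathbb E_P[v\phi]$. Then $(w\cdot z)^2\le\|w\cdot\phi\|_2^2$ for all $w$, so (10) gives

$$
\sum_i\big(\mathbb E_P[u_iv]\big)^2\le z^\top M^{-1}z\prec\frac1n .
$$

Summing over an orthonormal basis gives $\sum_i\|\Pi_0u_i\|_2^2\prec D_0/n$.

For the remaining part, note that $u_i=\sum_j[(\mathbf K+\tau I)^{-1}]_{ij}\,\kappa_Q(\hat x_j\cdot\hat x)$ and that $\kappa_{q-1}(\hat x_j\cdot\hat x)\in V_0$. By (F1),

$$
\sum_i\|(I-\Pi_0)u_i\|_2^2\le\tau^{-2}\sum_j\mathbb E_P|\hat x_j\cdot\hat x|^{2q}\lesssim\frac n{d^q}.
$$

Now apply Rosenthal's inequality to (9), conditionally on the inputs:

$$
\|\hat f-f^\star\|_2^2\prec\frac dn+\rho\Big(\frac{D_0}n+\frac n{d^q}\Big)+\frac{\rho^2}n=\frac dn+\frac{D_0}{n_{\mathsf{min}}}+\frac{n^2}{\Lambda^2}+\frac n{n_{\mathsf{min}}^2}.
$$

The first two terms are polynomially small because $\gamma>\max\{1,q-2\}$. The last two are polynomially small because $\Gamma<(\gamma+q)/2<\gamma+1<2\gamma$.

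By (F4) and (F3), there is thus a $c>0$ such that, for an independent $x$ from any group,

$$
|\hat f(x)-f^\star(x)|\prec d^{-c}. \tag{11}
$$

**The signs of the coefficients.** Let $\hat f_{-i}$ be the same estimator fit without example $i$. Block inversion gives

$$
b_i=\big[(\mathbf K+\tau I)^{-1}\big]_{ii}\,\big(t_i-\hat f_{-i}(x_i)\big).
$$

The first factor is positive. Applying (11) to $\hat f_{-i}$ at the independent point $x_i$ shows that the second factor is $\xi_i+o(1)$, simultaneously for all $i$. Hence $y_ib_i>0$, and $f=\sum_ib_iK(x_i,\cdot)$ is a reweighted model.

**Returning to the ReLU kernel.** For independent points, (F1) and (F2) give

$$
|K(x',x)-\kappa_Q(\hat x'\cdot\hat x)|\prec d^{-Q/2}+m^{-1/2}\le2n^{-2}.
$$

Likewise, $|K(x_i,x_i)-\kappa_Q(1)-\tau|\prec n^{-2}$. Moreover, $\|b\|_1\le\sqrt n\,\|t\|_2/\tau\prec n^2/n_{\mathsf{min}}$.

It follows that $f(x_j)=t_j+o(1)$ for all $j$, so $f$ has zero training error. At a test point from any group, (11) gives $f(x)=x_{\mathsf{core}}\cdot e+o(1)$ with probability $1-o(1)$. This proves part (b). ∎

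**Remark.** For any $\Gamma$, the function

$$
f^\star(x)+\frac{\log d}\tau\sum_iy_i(\kappa-\kappa_Q)(\hat x_i\cdot\hat x)
$$

lies in the reproducing kernel Hilbert space of $\kappa$. The added sum equals $y_j\log d+o(1)$ at $x_j$ and $o(1)$ at a test point. So the infinite-width class contains an asymptotically optimal interpolator even above the threshold.

## C Proof of Theorem 2

### C.1 Notation and definitions

Write $\sigma=\sigma_{\mathsf{noise}}$ and $\Lambda=\sqrt{Nn_{\mathsf{min}}}$. Let $y_ix_i=[z_i,s_i,\sigma\zeta_i]$, so that $z_i\sim\mathcal N(1,\sigma_{\mathsf{core}}^2)$ and $\zeta_i\sim\mathcal N(0,I_N/N)$. Put $v=\sum_{i\in G_{\mathsf{min}}}\zeta_i$.

We have $N\gg n_{\mathsf{min}}\log n$. Gaussian and chi-square tail bounds then show that w.h.p., uniformly in $j$,

$$
\begin{gathered}
|z_j|\lesssim\sqrt{\log n},\qquad s_j=y_ja_j+o(1),\qquad\|\zeta_j\|^2=1+O\big(\sqrt{(\log n)/N}\big),\\
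\|v\|^2=(1+o(1))\,n_{\mathsf{min}},\qquad v\cdot\zeta_j=\mathbb 1[j\in G_{\mathsf{min}}]+o(1).
\end{gathered}\tag{12}
$$

### C.2 Above the threshold

For a reweighted network, put $\alpha_i=\frac12\sum_l|c_l|b_{li}$ and $\ell=\sum_i\alpha_iy_ix_i$. Then $f(x)-f(-x)=2\,\ell\cdot x$. Define

$$
S^2=\mathbb E_{P_+}(\ell\cdot x)^2\ge(\ell_{\mathsf{core}}+\ell_{\mathsf{spu}})^2+\sigma_{\mathsf{core}}^2\ell_{\mathsf{core}}^2+\frac{\sigma^2}N\|\ell_{\mathsf{noise}}\|^2 .
$$

**Total memorization.** By (12), $s_j+2\,v\cdot\zeta_j=1+o(1)$ for all $j$. Multiplying by $\alpha_j\ge0$ and summing gives

$$
(1+o(1))\|\alpha\|_1=\ell_{\mathsf{spu}}+\frac2\sigma\,v\cdot\ell_{\mathsf{noise}}\lesssim S\Big(1+\frac\Lambda{\sigma^2}\Big).
$$

If $S=0$, then $f=0$ and its error is one. Otherwise, scale the output weights so that $S=1$.

**Applying Lemma 2.** Take $\chi(x)=[x_{\mathsf{core}},x_{\mathsf{spu}}]$, $k(x',x)=x'_{\mathsf{noise}}\cdot x_{\mathsf{noise}}$ and $r=\log n$. Then $D=O(1)$ and $\beta\lesssim\sigma^2\sqrt{(\log n)/N}$.

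By (12), the first two coordinates of $u_l$ have norm $O(\sqrt{\log n}\,\sum_ib_{li})$. The total size of $f$ is therefore at most a constant times

$$
\|\alpha\|_1\Big(\sqrt{\log n}+\frac{\sigma^2\log n}{\sqrt N}\Big)\lesssim\sqrt{\log n}+\frac{\Lambda\sqrt{\log n}}{\sigma^2}+\frac{\sigma^2\log n}{\sqrt N}+\sqrt{n_{\mathsf{min}}}\,\log n .
$$

Each term is $o(\sqrt n)$ by assumption. Since ReLU is 1-Lipschitz, we also have

$$
\sum_j|f(x_j)-f^{(j)}|\le2\sigma^2\sum_j\alpha_j\|\zeta_j\|^2\lesssim\sigma^2+\Lambda=o(n).
$$

Fix $t>0$, and apply Lemma 2 to each majority group with $\psi(u)=\min\{(-yu)_+,t\}$. A correctly classified training point contributes at most $|f(x_j)-f^{(j)}|$ to the empirical sum. Any other point contributes at most $t$. So w.h.p., uniformly in $f$,

$$
P_\pm\big(yf(x)\le-t\big)\le\hat\delta_\pm+o(1),
$$

where $\hat\delta_\pm$ are the training errors on the two majority groups and $\hat\delta_++\hat\delta_-=2\hat\delta$.

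**Worst-group error.** If $\ell\cdot x\le-t$, then $f(x)\le-t$ or $-f(-x)\le-t$. Together with (2), this gives

$$
P_+(\ell\cdot x\le0)\le2\hat\delta+Ct+o(1).
$$

Let $t\to0$. Lemma 1 and the uniform continuity of $\Psi$ prove part (a). ∎

### C.3 Below the threshold

We construct $w=\sigma^{-2}\sum_ir_iy_ix_i$ with $r\ge0$, $w_{\mathsf{core}}=1$ and $w_{\mathsf{spu}}=0$. The network $\mathrm{ReLU}(w\cdot x)-\mathrm{ReLU}(-w\cdot x)=w\cdot x$ is then reweighted. Note that $N\gg n^2/n_{\mathsf{min}}\gg n\log^2n$.

**Coefficients.** Let $z\sim\mathcal N(1,\sigma_{\mathsf{core}}^2)$ and $B=\mathbb E(-z)_++2$. On the minority, set $r_i=\rho:=Bn_{\mathsf{maj}}/n_{\mathsf{min}}$. On the majority, set

$$
M_j=z_j+\rho\,v\cdot\zeta_j,\qquad r_j=(-M_j)_++1+c_+\mathbb 1[z_j>T]+c_-\mathbb 1[z_j<-T].
$$

Here $T$ is a constant, and $c_\pm$ solve the two linear equations

$$
\sum_ir_i\,(z_i,s_i)=(\sigma^2,0).
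$$

Given the minority points, $\rho\,v\cdot\zeta_j$ is Gaussian with variance $O(n^2/\Lambda^2)=o(1)$. Divide the equations by $n_{\mathsf{maj}}$. By the law of large numbers, their coefficients converge to those of

$$
c_+\mathbb P(z>T)+c_-\mathbb P(z<-T)=1,\qquad c_+\mathbb E[z;z>T]+c_-\mathbb E[z;z<-T]=\Delta,
$$

where $\Delta=-B-\mathbb E[((-z)_++1)z]$.

Take $T>|\Delta|$. Then $\Delta$ lies strictly between the conditional means of $z$ on the two tails, so the limiting system has a unique positive solution. Thus w.h.p. the $c_\pm$ exist and are positive and bounded. The majority coefficients then satisfy $\sum_jr_j^2=O(n)$ and $\max_jr_j=O(\sqrt{\log n})$.

**Interference from the majority.** For each training point $j$, let

$$
E_j=\sum_{i\in G_{\mathsf{maj}},\,i\ne j}r_i\,\zeta_i\cdot\zeta_j .
$$

For majority points, write $\zeta_i=p_i\,v/\|v\|+\zeta_i^\perp$. The coefficients $r$ depend only on the minority points and on the triples $(z_i,s_i,p_i)$.

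Given these and $\zeta_j$, the contribution of the $\zeta_i^\perp$ to $E_j$ is a centered Gaussian with variance $O(n/N)$. It is therefore $o(1)$ uniformly in $j$, w.h.p.

For the parallel contribution, we have $\sum_ip_i^2=O(n/N)$ w.h.p., and $|v\cdot\zeta_j|/\|v\|\lesssim n_{\mathsf{min}}^{-1/2}$ by (12). By Cauchy–Schwarz, this contribution is $O(n/\Lambda)=o(1)$. Hence $\max_j|E_j|=o(1)$.

**Training and test error.** A majority point has margin

$$
M_j+r_j\|\zeta_j\|^2+E_j\ge1-o(1).
$$

A minority point has margin $z_j+(1+o(1))\rho+E_j$. This is positive because $\rho\gg\log^2n$.

At a test point, the noise term of $w\cdot x$ is a centered Gaussian. The matrix with columns $\zeta_i$ has bounded operator norm w.h.p., so the standard deviation of this term is

$$
\frac{\|\sum_ir_i\zeta_i\|}{\sqrt N}\lesssim\frac{\rho\sqrt{n_{\mathsf{min}}}+\sqrt n}{\sqrt N}=o(1).
$$

Since $w_{\mathsf{core}}=1$ and $w_{\mathsf{spu}}=0$, every group has error $\mathrm{Err}^\star+o(1)$. This proves part (b). ∎

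## D Proof of Proposition 1

Use the notation of Appendix C.1 for the $n'=2n_{\mathsf{min}}$ retained points. Since $N\gg n'$, the Gram matrix $\mathbf G$ of their vectors $\zeta_i$ satisfies $\|\mathbf G-I\|=o(1)$ w.h.p.

Fix $(w_{\mathsf{core}},w_{\mathsf{spu}})$, and minimize $\sigma^2\|w\|^2/n'$ over $w_{\mathsf{noise}}$ subject to unit margins. The result is the convex function

$$
J_n=\frac{\sigma^2}{n'}\big(w_{\mathsf{core}}^2+w_{\mathsf{spu}}^2\big)+\frac1{n'}\min\Big\{u^\top\mathbf G^{-1}u:\ u_i\ge1-w_{\mathsf{core}}z_i-w_{\mathsf{spu}}s_i\ \text{ for all } i\Big\}.
$$

It converges pointwise in probability to

$$
J=\tfrac12\,\mathbb E(1-w_{\mathsf{core}}z-w_{\mathsf{spu}})_+^2+\tfrac12\,\mathbb E(1-w_{\mathsf{core}}z+w_{\mathsf{spu}})_+^2 .
$$

The function $J$ is convex and even in $w_{\mathsf{spu}}$. On the axis $w_{\mathsf{spu}}=0$, it is coercive and has negative derivative at zero. So it has a minimizer $(w^\ast,0)$ with $w^\ast>0$. The Hessian there is positive definite, so the minimizer is unique.

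Pointwise convergence of convex functions is locally uniform, and hence the minimizers of $J_n$ converge to $(w^\ast,0)$ in probability. Finally, comparison with $J_n(0,0)=1+o(1)$ gives $\sigma^2\|w_{\mathsf{noise}}\|^2/N\lesssim n'/N\to0$. Every group therefore has error $\mathrm{Err}^\star+o(1)$. ∎
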